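# The Exact Power of Unfolding, Folding and Clause Deletion for Specializing Range-Restricted Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The specialization problem asks us to shrink the least Herbrand model of a definite program $T$ so that it keeps the positive examples and loses the negative ones. Both sets may be infinite. Nienhuys-Cheng and de Wolf gave a complete technique for the variant in which a solution logically implied by $T$ is promised. We return to the original problem, and first show that no sound and effective technique without new predicates is complete for it.

We then add definition and folding to unfolding and clause deletion, reading clause bodies as sets. For every range-restricted $T$, we determine exactly which models these four rules can reach. They are those obtained by running an arbitrary definite program which, to prove an atom, may use only the terms occurring in $T$-proofs of that atom with a common last step. It follows that the rules can cut the model of $T$ down to its intersection with any polynomial-time set, where size is the number of distinct subterms. If $T$ is also unambiguous, the sets of proofs they can retain are exactly the polynomial-time ones. These results assume that a transformed clause may be kept. For the program that generates all words over an alphabet, we show that keeping it gives exactly the languages in P, while replacing it gives exactly those in NL.

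**Keywords:** inductive logic programming, program specialization, unfolding, folding, predicate invention, descriptive complexity.

## 1 Introduction

Suppose a definite program $T$ implies all members of a set $E^+$ of ground atoms, but also some members of a set $E^-$. The *specialization problem* of Boström and Idestam-Almquist [BI94] is to find a program whose least Herbrand model lies inside that of $T$, contains $E^+$, and avoids $E^-$. They proposed to do this by unfolding and deleting clauses, which prunes branches from the SLD-tree. The basic question about this approach is which prunings can be achieved.

Nienhuys-Cheng and de Wolf [NW96] studied this question for infinite sets of examples. They distinguished *type 1* unfolding, which replaces the unfolded clause, from *type 2*, which keeps it. They showed that both are incomplete, and that type 2 is the stronger. By adding subsumption steps they obtained UDS-specialization, which reaches every tautology-free program implied by $T$. To get completeness, they restated the problem so that a correct program implied by $T$ is assumed to exist.

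This assumption excludes very simple targets. Write a word over $\{a,b\}$ as a term built from unary symbols and the constant $nil$, omitting brackets. Let $T$ be

$$P(nil),\qquad P(ax)\leftarrow P(x),\qquad P(bx)\leftarrow P(x).$$

Let the positive examples be the words of odd length with middle letter $b$, and let all other words be negative. By the subsumption theorem (see [NW96]), a non-tautologous definite clause implied by $T$ either has a ground head, or is subsumed by $P(ux)\leftarrow P(x)$ for a non-empty word $u$. So in the model of a program implied by $T$, all but finitely many words have a proper suffix that is also in the model. No proper suffix of $a^kba^k$ is positive, so no such program is correct.

The problem becomes easy with the other two rules of the unfold/fold method [BD77, TS84]. We *define* $Q(x)\leftarrow P(x)$ and $N(x,y)\leftarrow P(x),P(y)$. We unfold a few times, *fold* instances of these bodies back into their heads, and delete all clauses except the following, where $c,d,e$ range over the letters:

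$$\begin{array}{ll}
Q(nil) & Q(cx)\leftarrow Q(x)\\
N(bx,\,de\,nil)\leftarrow Q(x)\qquad & N(cx,\,dey)\leftarrow N(x,y)\\
P(b\,nil) & P(cx)\leftarrow N(x,x).
\end{array}$$

Now $N(x,y)$ holds iff $y$ has length $2k>0$ and the $k$-th letter of $x$ is $b$. Hence this program is correct. The new predicate acts as two reading heads that move down a proof at different speeds.

We determine how far this idea goes. Our main result, Theorem 2, says that for range-restricted $T$ the method has only one limitation: it cannot work with terms that the proofs of $T$ do not supply. Within that limit it can imitate any definite program, however unrelated to $T$, and it needs no subsumption steps to do so.

The closest earlier techniques are finite-state. Boström's MERLIN [Bos96] invents predicates from a finite automaton that separates the sequences of input clauses of positive and negative examples. Kafle and Gallagher [KG17] remove regular sets of proof trees from Horn programs. For the unfold/fold method itself, Zhu [Zhu94] proved a necessary condition for deriving one functional program from another, which implies partial correctness and incompleteness. We know of no earlier exact description of the models that the method can reach. Our consequences for complexity classes combine this description with known characterizations of P [GM02] and NL [Har72]. The general theme that programs which build no new data capture such classes is also familiar from [Jon99].

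The article is organized as follows.

1. Section 2 introduces the *workspace* of a proof step.
2. Section 3 shows that new predicates are unavoidable, even for problems that have a solution without them.
3. Section 4 defines two techniques, UFD$_1$- and UFD$_2$-specialization, and bounds their power.
4. Sections 5 and 6 show that UFD$_2$ attains this bound on range-restricted programs.
5. Section 7 relates UFD$_2$ to polynomial time.
6. Section 8 shows that on words, the difference between the two types is the difference between NL and P.

## 2 Proofs and workspaces

For standard notions we refer to [Llo87]. We fix a finite language $L$ with at least one constant, in which every predicate has at least one argument. The predicates of $L$ are called *old*, and all others *new*. The initial program $T$ and the examples are in $L$. For a definite program $S$, we write $M_S$ for its least Herbrand model and $[S]$ for the set of ground atoms of $L$ that it implies.

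The body of a clause is a *set* of atoms, and we identify variants. The terms *occurring in* an expression include all subterms.

A *proof* of a ground atom $a$ from $S$ is a finite tree of ground atoms with root $a$, in which each node and its children form a ground instance of a clause of $S$. The proof is *within* a set $Z$ if all terms occurring in it belong to $Z$.

**Definition 1** A *step* $\gamma$ of $T$ is a clause of $T$ together with a ground instance $a\leftarrow b_1,\ldots,b_m$ of it, such that all $b_i\in M_T$. We call $a$ the *head* of $\gamma$. The *workspace* $W(\gamma)$ is the set of all terms occurring in proofs from $T$ that use $\gamma$ at the root. ◇

A step may have infinitely many proofs, and its workspace may be infinite. For the program of the Introduction, the workspace of the step with head $P(w)$ consists of the suffixes of $w$.

**Definition 2** A program is *range-restricted* if in each clause, every variable of the head occurs in the body. ◇

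Any program can be made range-restricted in a standard way [MB88]. Add $Dom(x)$ to the body for each offending variable $x$, add a clause $Dom(f(x_1,\ldots,x_n))\leftarrow Dom(x_1),\ldots,Dom(x_n)$ for each function symbol or constant $f$, and count $Dom$ as old. For the original predicates, this changes neither the true atoms nor the workspaces. Our results apply to arbitrary definite programs after this preparation. Some preparation is needed, since nothing can be unfolded or folded in the unit clause $P(x)$.

## 3 New predicates are unavoidable

We study the problem of [BI94], allowing new predicates in the solution:

> Given: a definite program $T$ and disjoint sets $E^+,E^-$ of ground atoms, with $E^+\subseteq M_T$.
> Find: a definite program $T'$ with $[T']\subseteq M_T$ that is *correct*, meaning that $E^+\subseteq[T']$ and $[T']\cap E^-=\emptyset$.

In [NW96] it is suggested that techniques are unlikely to reach all programs with a smaller model. Without new predicates, no effective technique can even reach all of their models.

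**Theorem 1** *Let $\leadsto$ be a recursively enumerable relation between definite programs. Suppose that whenever $T\leadsto T'$, the program $T'$ uses only symbols of $T$ and $M_{T'}\subseteq M_T$. Then there is a specialization problem, with $T$ range-restricted, that has a solution in the language of $T$ but no solution $T'$ with $T\leadsto T'$.*

**Proof** From a Turing machine $e$ we can compute a range-restricted program $T_e$, with function symbols $0$ and $s$, such that $T_e\models Q(s^n(0))$ iff $e$ does not halt within $n$ moves on the empty tape (see [Llo87, §9]). Let $E^+$ consist of all ground $Q$-atoms, and $E^-$ of all other ground atoms in the language of $T_e$. If $e$ never halts, this is a specialization problem with solution $\{Q(x)\}$.

It is decidable whether a program $T'$ in this language is correct. Consider the clauses of $T'$ whose bodies contain no predicate other than $Q$. Then $T'$ is correct iff all of these have $Q$ in the head, and every set of natural numbers closed under them contains all natural numbers. The latter is a sentence of the monadic second-order theory of one successor, which is decidable [Büc62].

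Suppose $\leadsto$ solved all these problems. Then $e$ never halts iff there is a correct $T'$ with $T_e\leadsto T'$. This would make non-halting recursively enumerable. □

In particular, the theorem applies to UDS-specialization within the language of $T$.

## 4 UFD-specialization

We use the following forms of the rules of [TS84].

**Definition 3** A *definition* is a clause $N(x_1,\ldots,x_n)\leftarrow\mathcal D$. Here $N$ is new, $\mathcal D$ is a non-empty set of atoms of $L$, and the $x_i$ are distinct variables occurring in $\mathcal D$. The other variables of $\mathcal D$ are called *local*.

*Unfolding* a clause upon one of its body atoms produces all its resolvents, upon that atom, with the clauses of the current program.

*Folding* a clause $C=H\leftarrow\mathcal D\theta\cup\mathcal R$ with the above definition produces
$$C'=H\leftarrow\{N(x_1,\ldots,x_n)\theta\}\cup\mathcal R,$$
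provided $\theta$ maps the local variables to distinct variables that do not occur in $C'$. ◇

Since bodies are sets, $\theta$ may identify atoms of $\mathcal D$, and $\mathcal D\theta$ may overlap with $\mathcal R$. If bodies are read as multisets, this amounts to allowing duplication and merging of identical atoms. We return to this point in Section 8. We omit the usual side conditions that prevent folding from shrinking the model, since shrinking it is our purpose.

**Definition 4** A *UFD$_2$-specialization* of $T$ (for **U**nfolding, **F**olding, **D**eletion) is a program obtained from $T$ by finitely many operations of the following kinds:

1. Add a definition of a predicate that has not been used before.
2. Add the results of unfolding a clause.
3. Add the result of folding a clause with any definition introduced earlier.
4. Delete a clause.

A *UFD$_1$-specialization* is defined in the same way, except that in 2 and 3 the results replace the transformed clause. A set $X$ is *reachable* from $T$ if $X=[T']$ for some UFD$_2$-specialization $T'$ of $T$. ◇

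Without operations 1 and 3, these are the techniques UD$_2$ and UD$_1$ of [NW96]. Every UFD$_1$-specialization is a UFD$_2$-specialization.

The next proposition sharpens the partial correctness of unfolding and folding. The idea is that every body atom we ever obtain stands for atoms that lie below the head in proofs from $T$. Local variables require some care, so we give the proof in Appendix A.

**Proposition 1** *Let $T'$ be a UFD$_2$-specialization of a definite program $T$, and let $a\in[T']$. Then every proof of $a$ from $T'$ is within $W(\gamma)$, for some step $\gamma$ of $T$ with head $a$. In particular, $[T']\subseteq M_T$.*

## 5 Computing on proofs

In this section and the next, $T$ is range-restricted. Our aim is a converse of Proposition 1, and there are two obstacles. First, unfolding only moves downward in a proof, and two copies of an atom may follow different proofs. Second, without subsumption we cannot instantiate a variable in order to inspect a term. We see only which clauses of $T$ are used. This section removes the first obstacle.

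Fix an ordering of the body of each clause $C\in T$. Write $R_C(a;b_1,\ldots,b_m)$ if $C$ with the instance $a\leftarrow b_1,\ldots,b_m$ is a step. By range-restriction, $C$ and $b_1,\ldots,b_m$ determine the whole instance, including $a$.

We regard $M_T$ as a structure whose *elements* are atoms and whose relations are the $R_C$. A *Datalog program* over this structure is a finite set of function-free rules. It defines further, *derived* relations as a least fixed point, with all variables ranging over the elements.

**Definition 5** A Datalog program is *descending* if its derived relations have positive arity, and each rule has the form
$$q(u_1,\ldots,u_k)\leftarrow R_C(u_i;w_1,\ldots,w_m),\ q_1(\bar v_1),\ldots,q_s(\bar v_s).$$
Here $s\ge0$, the $q_j$ are derived relations, the $u$'s and $w$'s are distinct variables, and the tuples $\bar v_j$ consist of these variables. The $R_C$-atom, and with it the $w$'s, may be absent. ◇

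We represent a tuple of atoms by a single atom. For a symbol $q$ of arity $k\geq1$ and any old predicates $P_1,\ldots,P_k$, take a new predicate $q_{P_1\ldots P_k}$, and write
$$q[P_1(\bar t_1),\ldots,P_k(\bar t_k)]\quad\text{for}\quad q_{P_1\ldots P_k}(\bar t_1,\ldots,\bar t_k).$$
The *definitions for $q$* are the clauses $q[X_1,\ldots,X_k]\leftarrow X_1,\ldots,X_k$, one for each choice of $P_1,\ldots,P_k$. Here $X_j=P_j(\bar x_j)$, and all the variables are distinct. These definitions have no local variables.

**Lemma 1** *Let $\Pi$ be descending. Operations 1–3 of UFD$_2$ can add to $T$, among other clauses, a set $\Pi^*$ that contains only new predicates and has the following property: for each derived relation $q$, we have $\Pi^*\models q[a_1,\ldots,a_k]$ iff $\Pi$ derives $q(a_1,\ldots,a_k)$ over $M_T$.*

**Proof** Introduce the definitions for all derived relations and for an extra unary symbol $t$. Suppose the body of a clause consists of old atoms. By folding, we can add to it any bracket atoms formed from these old atoms, and then replace each old atom $B$ by $t[B]$.

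Unfolding and folding the definitions for $t$ gives $t[H]\leftarrow t[B_1],\ldots,t[B_m]$ for each clause $H\leftarrow B_1,\ldots,B_m$ of $T$. Put these clauses in $\Pi^*$. They imply $t[a]$ iff $a\in M_T$.

For a rule without an $R_C$-atom, fold each definition for $q$ into
$$q[X_1,\ldots,X_k]\leftarrow q_1[\bar V_1],\ldots,q_s[\bar V_s],\ t[X_1],\ldots,t[X_k],$$
where $\bar V_j$ is $\bar v_j$ with each $u_l$ replaced by $X_l$.

For a rule containing $R_C(u_i;\bar w)$, let $C=H\leftarrow B_1,\ldots,B_m$. Introduce the definitions for a fresh symbol $q'$ of arity $k+1$. Take any definition for $q$ in which $X_i$ has the predicate of $H$, and fold it into
$$q[X_1,\ldots,X_k]\leftarrow q'[X_1,\ldots,X_k,X_i].$$
Unfold the corresponding definition for $q'$ upon its last atom. Its resolvent with $C$ is $q'[X_1,\ldots,X_k,H]\leftarrow X_1,\ldots,X_k,B_1,\ldots,B_m$. Fold this into
$$q'[X_1,\ldots,X_k,H]\leftarrow q_1[\bar V_1],\ldots,q_s[\bar V_s],\ t[X_1],\ldots,t[X_k],\ t[B_1],\ldots,t[B_m],$$
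where now each $w_l$ is also replaced by $B_l$.

Put all the displayed clauses in $\Pi^*$. For each rule, consider the ground instances of its clause, or of its pair of clauses used in succession, in which the $t$-atoms are true. These correspond exactly to the assignments of elements of $M_T$ to the variables of the rule that satisfy its $R_C$-atom, if it has one. Hence the two least fixed points agree. □

A descending rule cannot directly compare two elements. It can do so indirectly, by looking for a common proof.

**Lemma 2** *There is a descending program in which a derived relation $eq$ is equality on $M_T$, and derived relations $e_C$ coincide with the $R_C$.*

**Proof** For each $C\in T$ take the rules
$$\begin{aligned}
eq(u,v)&\leftarrow R_C(u;\bar w),\ e_C(v,\bar w),\\
e_C(v,\bar w)&\leftarrow R_C(v;\bar w'),\ eq(w_1,w'_1),\ldots,eq(w_m,w'_m).
\end{aligned}$$
These rules are true when $eq$ is read as equality and $e_C$ as $R_C$, because the body of a step of $C$ determines its head. So nothing else is derived. Conversely, $eq(a,a)$ is derived for each $a\in M_T$, by induction on the height of a proof of $a$. The second rule then derives all of $R_C$. □

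For a tuple $\bar b$ in $M_T$, let $D(\bar b)$ be the set of atoms occurring in proofs of the $b_i$. This is the least set that contains the $b_i$ and contains $c_1,\ldots,c_n$ whenever it contains some $a$ with $R_C(a;c_1,\ldots,c_n)$.

**Definition 6** A *test* is an arbitrary Datalog program with parameters $r_1,\ldots,r_m$ ($m\geq1$) and a 0-ary derived relation $accept$. It *accepts* $\bar b$ if it derives $accept$ over the substructure $D(\bar b)$ when $\bar r=\bar b$. ◇

**Proposition 2** *Let $U$ be a set of unit clauses of $T$. For each non-unit clause $C\in T$, let $\Pi_C$ be a test with one parameter for each body atom of $C$. Then the following set is reachable from $T$:*
$$U\ \cup\ \{a\mid \text{for some non-unit } C \text{ and some } \bar b,\ R_C(a;\bar b)\text{ holds and }\Pi_C\text{ accepts }\bar b\}.$$

**Proof** We first translate a test into a descending program, which includes the rules of Lemma 2. Each derived relation $p$ becomes a relation $\hat p$ with $m$ extra arguments $\bar r$.

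Consider a rule $p(y_1,\ldots,y_k)\leftarrow\beta_1,\ldots,\beta_s$ of the test, with variables $z_1,\ldots,z_l$. Let $\bar u$ be $k$ fresh variables. Put $h_0=\hat p$, and let $h_1,\ldots,h_l$ be fresh symbols. For $1\le j\le l$, all $C\in T$, and all possible $i$, take
$$\begin{aligned}
h_{j-1}(\bar r,\bar u,z_1,\ldots,z_{j-1})&\leftarrow h_j(\bar r,\bar u,z_1,\ldots,z_{j-1},r_i),\\
h_j(\bar r,\bar u,z_1,\ldots,z_j)&\leftarrow R_C(z_j;\bar w),\ h_j(\bar r,\bar u,z_1,\ldots,z_{j-1},w_i).
\end{aligned}$$
Finally take
$$h_l(\bar r,\bar u,z_1,\ldots,z_l)\leftarrow eq(u_1,y_1),\ldots,eq(u_k,y_k),\ \hat\beta_1,\ldots,\hat\beta_s.$$
Here $\hat\beta$ is $e_C(\bar v)$ if $\beta$ is $R_C(\bar v)$, and $\hat\beta$ is $\hat q(\bar r,\bar v)$ if $\beta$ is a derived atom $q(\bar v)$.

All these rules are descending. Read from head to body, the first two start $z_j$ at some $r_i$ and move it down any number of times. Thus they let $z_j$ range over exactly $D(\bar r)$. The last rule checks the original rule for the chosen values. By induction on derivations in both directions, $\hat p(\bar b,\bar c)$ is derived over $M_T$ iff the test derives $p(\bar c)$ over $D(\bar b)$ with $\bar r=\bar b$.

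Now translate all the $\Pi_C$, using separate symbols, and apply Lemma 1 to their union $\Pi$. Fold each non-unit clause $C=H\leftarrow B_1,\ldots,B_m$ of $T$ into $H\leftarrow\widehat{accept}_C[B_1,\ldots,B_m]$. Delete everything except these clauses, $U$, and $\Pi^*$. Unit clauses of $T$ are ground, so the resulting program defines the required set. □

## 6 The completeness theorem

We turn to the second obstacle. A term in an atom may have been assembled far below it, and may have been wrapped inside other terms and unwrapped again on the way up. We show that a test can nevertheless reconstruct the whole workspace from the relations $R_C$. The rules we use for this are those of closure under congruence and unification, as in [Opp80].

Fix a non-unit clause $C_0\in T$. Let $\gamma$ be a step of $C_0$ with body $\bar r$. We work over $D(\bar r)$, with rules that depend on $C_0$ but not on $\gamma$.

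A *node* is either $(C_0,\bar r)$, or a pair $(C,\bar b)$ such that $R_C(a;\bar b)$ for some $a\in D(\bar r)$. Nodes are defined by the Datalog rules $node_{C_0}(\bar r)$ and $node_C(\bar w)\leftarrow R_C(u;\bar w)$. A node determines a ground instance $C\theta$.

A *pointer* $\langle C,s,\bar b\rangle$ consists of a node $(C,\bar b)$ and a term $s$ occurring in $C$. Its *value* is $s\theta$, and its *tag* is $(C,s)$. There are only finitely many tags. So a relation on pointers can be stored as finitely many relations on tuples of atoms, one for each choice of tags. A rule about pointers then abbreviates finitely many Datalog rules, in which a pointer variable with tag $(C,s)$ becomes a tuple $\bar w$ guarded by $node_C(\bar w)$.

Let $\approx$, and a relation $F_f$ for each function symbol or constant $f$, be the least relations on pointers that satisfy the following rules.

- **(P1)** $F_f(\langle C,f(s_1,\ldots,s_n),\bar b\rangle;\langle C,s_1,\bar b\rangle,\ldots,\langle C,s_n,\bar b\rangle)$.
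- **(P2)** Suppose $R_{C'}(b_i;\bar c)$. Let $s$ be the $j$-th argument of the $i$-th body atom of $C$, and $s'$ the $j$-th argument of the head of $C'$. Then $\langle C,s,\bar b\rangle\approx\langle C',s',\bar c\rangle$.
- **(P3)** The relation $\approx$ is an equivalence, and each $F_f$ is invariant under $\approx$ in every argument.
- **(P4)** If $F_f(\pi;\pi_1,\ldots,\pi_n)$ and $F_f(\pi;\rho_1,\ldots,\rho_n)$, then $\pi_i\approx\rho_i$ for all $i$.
- **(P5)** If $F_f(\pi;\pi_1,\ldots,\pi_n)$ and $F_f(\rho;\pi_1,\ldots,\pi_n)$, then $\pi\approx\rho$.

**Lemma 3** *The set of values of pointers is $W(\gamma)$. Two pointers are related by $\approx$ iff they have the same value. Moreover, $F_f(\pi;\pi_1,\ldots,\pi_n)$ holds iff the value of $\pi$ is $f$ applied to the values of $\pi_1,\ldots,\pi_n$.*

**Proof** The intended relations satisfy (P1)–(P5), which gives both "only if" statements.

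Define *complete* pointers inductively: $\pi$ is complete if $F_f(\pi;\pi_1,\ldots,\pi_n)$ holds for some $f$ and some complete $\pi_1,\ldots,\pi_n$, where $n\ge0$. By (P3), completeness is invariant under $\approx$.

Suppose $F_f(\pi;\pi_1,\ldots,\pi_n)$ holds and $\pi$ is complete. The value of $\pi$ determines $f$, so (P4) shows that all the $\pi_i$ are complete. Using (P1) and induction on $s$, we obtain:

$(*)$ The pointer $\langle C,s,\bar b\rangle$ is complete iff $\langle C,x,\bar b\rangle$ is complete for every variable $x$ of $s$.

We claim that all pointers at a node $(C,\bar b)$ are complete. Let the *rank* of an atom be the least height of a proof of it, where a leaf has height 1. We use induction on the largest rank among the $b_i$, taken to be 0 if the body is empty.

By $(*)$ it suffices to consider a variable $x$ of $C$. By range-restriction, $x$ occurs in an argument $s$ of some body atom, say the $i$-th. Let $R_{C'}(b_i;\bar c)$ be the root step of a proof of $b_i$ of least height. Then $(C',\bar c)$ is a node, and its pointers are complete by the induction hypothesis. By (P2), $\langle C,s,\bar b\rangle$ is complete. By $(*)$, so is $\langle C,x,\bar b\rangle$. This proves the claim.

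Complete pointers with the same value are related by $\approx$, by induction on that value using (P3) and (P5). The "if" statement for $F_f$ now follows from completeness and (P3).

Finally, $W(\gamma)$ consists of the terms occurring in the head of $\gamma$ or in members of $D(\bar r)$. Every value is such a term. Conversely, the head of $\gamma$ is the head at the node $(C_0,\bar r)$, and each member of $D(\bar r)$ is a body atom at some node. So all their arguments are values. By completeness, the set of values is closed under subterms. □

We also need the usual *flattening* of a definite program $S$. In each clause, replace every argument $s$ by a variable $z_s$. For every non-variable term $f(s_1,\ldots,s_n)$ occurring in the clause, add $F_f(z_{f(s_1,\ldots,s_n)};z_{s_1},\ldots,z_{s_n})$ to the body. Suppose $Z$ is a set of ground terms closed under subterms, and $F_f$ is the graph of $f$ restricted to $Z$. Then over $Z$, the flattened program derives exactly the atoms that have a proof from $S$ within $Z$.

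**Definition 7** Let $S$ be any definite program, possibly with symbols outside $L$. Then $S|_T$ is the set of atoms $a$ such that, for some step $\gamma$ of $T$ with head $a$, there is a proof of $a$ from $S$ within $W(\gamma)$. ◇

**Theorem 2** *Let $T$ be range-restricted. A set $X$ is reachable from $T$ iff $X=S|_T$ for some definite program $S$. Given $T$ and $S$, one can compute a UFD$_2$-specialization $T'$ of $T$ with $[T']=S|_T$.*

**Proof**

$\Rightarrow$: If $X=[T']$ for a UFD$_2$-specialization $T'$, then $X=T'|_T$ by Proposition 1.

$\Leftarrow$: Let $C_0$ be a non-unit clause of $T$, with head $P(s_1,\ldots,s_n)$. We form a test $\Pi_{C_0}$ from three parts. The first consists of the rules for nodes and (P1)–(P5). The second is the flattening of $S$, read as a set of rules about pointers, with $F_f$ empty for $f$ outside $L$. The third is the rule
$$accept\leftarrow P(\pi_1,\ldots,\pi_n),\ \pi_1\approx\langle C_0,s_1,\bar r\rangle,\ldots,\pi_n\approx\langle C_0,s_n,\bar r\rangle.$$

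Let $\gamma$ be a step of $C_0$ with head $a$ and body $\bar r$. By Lemma 3, the map from pointers to their values is onto $W(\gamma)$ and preserves the relations $F_f$. Any map that chooses a pointer for each member of $W(\gamma)$ also preserves these relations. Such maps carry derivations of the flattened program to derivations. Hence $\Pi_{C_0}$ accepts $\bar r$ iff $a$ has a proof from $S$ within $W(\gamma)$.

Let $U$ consist of those unit clauses $a$ of $T$ that have a proof from $S$ within the finite set of terms occurring in $a$. Proposition 2 now shows that $S|_T$ is reachable. All the constructions are effective. □

**Corollary 1 (Completeness of UFD$_2$-specialization)** *A specialization problem with range-restricted $T$ has a UFD$_2$-specialization as solution iff some correct definite program proves each positive example $a$ within the workspace of a step of $T$ with head $a$.*

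**Proof** Necessity is Proposition 1. Conversely, if $S$ is such a program, then $E^+\subseteq S|_T\subseteq[S]\cap M_T$, and Theorem 2 applies. □

No logical relation between $T$ and the correct program is required. The two may recurse on different arguments or in opposite directions. If all workspaces contain all ground terms of $L$, any correct program over the function symbols of $L$ will do.

## 7 Relation with polynomial time

The *size* of a ground atom or tuple of terms is the number of distinct terms occurring in it. "Polynomial-time" refers to this measure, so terms are given with shared subterms. For words, this is the usual notion.

For a fixed program, the atoms provable within a finite subterm-closed set $Z$ can be computed in time polynomial in $|Z|$, because only polynomially many ground instances are involved. In the other direction we use a result of Givan and McAllester.

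**Theorem 3 ([GM02, Theorem 2])** *Let $K$ be a polynomial-time set of $k$-tuples of ground terms over a finite signature. There is a definite program $S$ with a predicate $G$ such that, for tuples over that signature, $S\models G(\bar t)$ iff $\bar t\in K$. In that case $G(\bar t)$ has a proof within the set of terms occurring in $\bar t$.*

**Definition 8** A program $T$ is *hereditary* if in each clause, every term occurring in the body occurs in the head. It is *unambiguous* if each member of $M_T$ is the head of exactly one step.

For unambiguous $T$, regard each clause with $m$ body atoms as an $m$-ary function symbol. The *skeleton* of $a\in M_T$ is the term $sk(a)=C(sk(b_1),\ldots,sk(b_m))$, where $R_C(a;b_1,\ldots,b_m)$. ◇

The skeleton records the input clauses used in the refutation of $\leftarrow a$. So part 3 below says exactly which sets of success branches can be retained when an SLD-tree is pruned.

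**Theorem 4** *Let $T$ be range-restricted.*

1. *For every polynomial-time set $K$ of ground atoms, $M_T\cap K$ is reachable from $T$.*
2. *If $T$ is hereditary, the reachable sets are exactly the polynomial-time subsets of $M_T$.*
3. *If $T$ is unambiguous, a set $X\subseteq M_T$ is reachable iff $\{sk(a)\mid a\in X\}$ is polynomial-time.*

**Proof**

1. Apply Theorem 3 once for each old predicate, in the role of $G$, using separate auxiliary predicates. Let $S$ be the union of these programs. A workspace contains the terms occurring in the head of its step, so $S|_T=M_T\cap K$. Now apply Theorem 2.

2. Part 1 gives one inclusion. For hereditary $T$, the workspace of a step is just the set of terms occurring in its head. By Proposition 1, $a\in[T']$ iff $a$ has a proof from $T'$ within that set. This can be decided in polynomial time.

3. $\Leftarrow$: By range-restriction, $sk(a)$ determines $a$. Hence $sk$ is a bijection from $D(\bar b)$ onto the set of terms occurring in $sk(b_1),\ldots,sk(b_m)$, and it carries each $R_C$ to the graph of the symbol $C$.

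   Let $K=\{sk(a)\mid a\in X\}$. For a non-unit clause $C_0$, apply Theorem 3 to $\{\bar t\mid C_0(\bar t)\in K\}$. Flatten the resulting program, write $R_C$ for each $F_C$, and add $accept\leftarrow G(\bar r)$. This test accepts $\bar b$ iff $C_0(sk(b_1),\ldots,sk(b_m))\in K$. Apply Proposition 2, keeping those unit clauses of $T$ that belong to $X$.

   $\Rightarrow$: Let $X=[T']$. Given a term over the clause symbols, process its distinct subterms from the leaves upward. At $C(t_1,\ldots,t_m)$, match the body of $C$ against the atoms already computed for the $t_i$, and compute the head. Reject if the match fails. Each match creates a bounded number of new terms. So in polynomial time we obtain the atom $a$ with the given skeleton, together with the workspace of its only step. By Proposition 1, it remains to check whether $T'$ proves $a$ within that workspace. □

Part 1 places no bound on the number or length of the refutations of an example, and $M_T$ need not be decidable. In particular, it solves all the problems used in the proof of Theorem 1.

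For hereditary, range-restricted $T$, a solution can also be found in the limit, by Gold's method of enumeration [Gol67]. Enumerate the UFD$_2$-specializations of $T$, and after each example output the first one that agrees with all examples seen so far. Agreement is decidable by Proposition 1. If every example eventually appears, and some polynomial-time set contains $E^+$ and avoids $E^-$, the outputs converge to a solution.

## 8 The power of UFD$_1$-specialization on words

The two types of unfolding correspond to the divide-and-conquer and covering approaches to specialization [Bos95, NW96]. Without folding, the set of all natural numbers other than 2 already separates them [NW96]. With folding, separating them on words is an open problem of complexity theory, as we now show.

Let $\Sigma$ be a non-empty finite alphabet. Let $L$ consist of the unary predicate $P$, the constant $nil$, and the letters of $\Sigma$ as unary function symbols. Put
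$$T_\Sigma=\{P(nil)\}\cup\{P(ax)\leftarrow P(x)\mid a\in\Sigma\}.$$
The *language of* a program $T'$ is here $\{w\in\Sigma^*\mid T'\models P(w)\}$. As usual, NL denotes nondeterministic logarithmic space. We use two facts about it. It is closed under complement [Imm88, Sze88], and it is the class of languages accepted by nondeterministic two-way multihead finite automata [Har72]. By using extra heads as a clock, we may assume that all computations of such an automaton halt.

**Theorem 5** *The languages of the UFD$_2$-specializations of $T_\Sigma$ are exactly the languages over $\Sigma$ in* P*. The languages of its UFD$_1$-specializations are exactly those in* NL*.*

**Proof** The first statement is a case of Theorem 4(2). We prove the two inclusions of the second.

*Every UFD$_1$ language is in* NL. Call a predicate *active* if it is $P$, or if its definition has no local variables. The clauses with active heads always satisfy three conditions:

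(a) Their body predicates are active.

(b) Their body variables occur in their heads.

(c) No ground atom is an instance of the heads of two of them.

These conditions hold initially, and adding a definition or deleting a clause preserves them. By (b), such a clause cannot be folded with a definition that has a local variable. So folding preserves them too.

Unfolding $H\leftarrow B,\ldots$ upon $B$ preserves (a). It preserves (b), because each variable of an inserted atom occurs in the instance of $B$, hence in the instance of $H$. As for (c), the new heads are instances of $H$, so they share no ground instance with the head of a remaining clause. A ground instance of $H$ determines a ground instance of $B$, by (b). The latter matches at most one clause head, so two different resolvents share no ground head either.

Thus in the final program $T'$, each ground active atom is the head of at most one ground clause instance. Given a word $w$, form a graph on the active atoms whose arguments are suffixes of $w$. Call a vertex *dead* if it heads no instance, or if its instance has a body atom outside the graph. Join every other vertex to the atoms in the body of its instance.

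By Proposition 1, $T'\not\models P(w)$ iff a dead vertex or a cycle can be reached from $P(w)$. Vertices can be stored, and edges checked, in logarithmic space. So the complement of the language is in NL, and hence so is the language.

*Every language $K$ in* NL *is obtained.* Consider machines with finitely many states and with registers $x_1,\ldots,x_k$ that hold words. Each state $q$ has exactly one instruction, of one of three kinds.

- *Call* $q_1(\bar v_1),\ldots,q_s(\bar v_s)$, where $s\ge0$ and each $\bar v_j$ is a $k$-tuple of registers. The computation continues from all of these configurations.
- *Pop* $x_i$, where $i>1$. If $x_i=ay$, set $x_i$ to $y$ and enter a state $q_a$. If $x_i=nil$, set $x_i$ to $x_1$ and enter a state $q_{nil}$.
- *Fail.*

A configuration *succeeds* if its computation tree is finite and contains no failure.

We can derive such a machine by UFD$_1$. First define $t(x)\leftarrow P(x)$, and unfold and fold it into $t(nil)$ and the clauses $t(ax)\leftarrow t(x)$. Then define $q(\bar x)\leftarrow P(x_1),\ldots,P(x_k)$ for every state $q$, and treat each definition according to its instruction.

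- For a call, fold it into $q(\bar x)\leftarrow q_1(\bar v_1),\ldots,q_s(\bar v_s),t(x_1),\ldots,t(x_k)$.
- For a pop, unfold it upon $P(x_i)$. Fold the resolvents into $q(\ldots,ay,\ldots)\leftarrow q_a(\ldots,y,\ldots)$ and $q(\ldots,nil,\ldots)\leftarrow q_{nil}(\ldots,x_1,\ldots)$.
- For a failure, delete it.

No clause is transformed again after it has been replaced. In the resulting program, an atom $q(\bar w)$ is true iff that configuration succeeds.

These machines can simulate two-way heads. Register $x_1$ keeps the input, and a head is stored as the suffix that begins at its position. The state records which heads are on the left end marker. Calls with $s=1$ copy registers. To read a letter, pop a copy. To move right, pop. To test whether two suffixes are equal, pop copies of both in step and compare their lengths. To move left from a suffix other than $x_1$, advance a copy of $x_1$ until its tail equals that suffix.

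For each $a\in\Sigma$, take a halting multihead automaton for $\{w\mid aw\notin K\}$. Simulate it, turning each nondeterministic choice into a call of all alternatives, acceptance into failure, and rejection into the empty call. Its start configuration $start_a(w,\ldots,w)$ then succeeds iff $aw\in K$. Finally, fold each clause $P(ax)\leftarrow P(x)$ into $P(ax)\leftarrow start_a(x,\ldots,x)$, and delete $P(nil)$ if the empty word is not in $K$. □

**Corollary 2** *Let $|\Sigma|\ge2$. Then UFD$_1$ and UFD$_2$ solve the same specialization problems with initial program $T_\Sigma$ iff* NL $=$ P.

**Proof** Apply Theorem 5, noting that the examples may classify every word. □

Reading bodies as sets is essential here. Suppose they were multisets, and folding had to match and remove atoms one for one. Then a clause for $P$ could never acquire a second body atom, and could be folded only with one-atom definitions. The same would hold for every predicate on which $P$ depends. All these predicates would have at most one argument, so there would be only one reading head.

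## 9 Conclusion

For the original specialization problem, no sound and effective technique is complete without new predicates. When new predicates are introduced by definition and folding, with bodies read as sets, the power of type 2 unfolding and clause deletion on range-restricted programs has an exact description. The initial program supplies the terms, and any definite program can be run on them. This gives exactly polynomial time for hereditary programs, and exactly polynomial time in the size of the skeleton for unambiguous ones. On words, type 1 gives NL and type 2 gives P.

These results describe which models can be reached. They do not say which program texts can be derived, and they give no efficient way to search for a solution. Two natural questions remain: to characterize UFD$_1$ for initial programs other than $T_\Sigma$, and to characterize UFD$_2$ for programs that have not been made range-restricted.

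## A A proof of Proposition 1

Let $T^+$ consist of $T$ and all definitions introduced in the derivation of $T'$. Old atoms have the same steps and workspaces in $T^+$ as in $T$. Below, steps are steps of $T^+$.

We assign to each ground atom $b$ a family of sets of terms, called its *allowances*.

- If $b\notin M_{T^+}$, it has none.
- If $b\in M_{T^+}$ is old, it has exactly one: the union of the workspaces of all steps with head $b$.
- If $b\in M_{T^+}$ is new, its allowances are the individual workspaces of the steps with head $b$.

In every case, the workspace of a step is contained in an allowance of its head.

Call a clause $H\leftarrow B_1,\ldots,B_n$ *good* if the following holds. For every grounding substitution $\sigma$ and every choice of an allowance $Z_i$ of each $B_i\sigma$, there is a step $\gamma$ with head $H\sigma$ such that all $Z_i\subseteq W(\gamma)$. We show that every clause in the derivation of $T'$ is good.

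*Clauses of $T^+$.* Their body atoms are old, so we can take $\gamma$ to be the instance itself.

*Unfolding.* Let $C=H\leftarrow\mathcal R\cup\{B\}$, with $B\notin\mathcal R$, and $C_1=H_1\leftarrow\mathcal R_1$ be good clauses. Let $(H\leftarrow\mathcal R\cup\mathcal R_1)\theta$ be their resolvent upon $B$. Suppose $\sigma$ and allowances are given for the resolvent. Extend $\sigma$ so that $\theta\sigma$ grounds both parents, and give each atom of $\mathcal R$ and $\mathcal R_1$ the allowance chosen for its image under $\theta$.

Since $C_1$ is good, the allowances of $\mathcal R_1$ lie in the workspace of a step with head $B\theta\sigma$. Hence they lie in an allowance $Z$ of $B\theta\sigma$. Choose $Z$ for $B$. The goodness of $C$ then gives the required step.

*Folding.* Let $C=H\leftarrow\mathcal D\theta\cup\mathcal R$ be good, and let $C'=H\leftarrow\{N(\bar x)\theta\}\cup\mathcal R$. Suppose $\sigma$ and allowances are given for $C'$. The allowance of $N(\bar x)\theta\sigma$ is the workspace of some step $\delta=(N(\bar x)\leftarrow\mathcal D)\tau$ with $\bar x\tau=\bar x\theta\sigma$.

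Let $\sigma'$ agree with $\sigma$ on the variables of $C'$, and map $y\theta$ to $y\tau$ for each local variable $y$. The condition on local variables makes $\sigma'$ well defined, and $\mathcal D\theta\sigma'=\mathcal D\tau$. The atoms of $\mathcal D\tau$ are old and true, so each has exactly one allowance. The union of these allowances is $W(\delta)$, because the variables $\bar x$ occur in $\mathcal D$.

Apply the goodness of $C$ to $\sigma'$, with these allowances for $\mathcal D\theta$ and the given ones for $\mathcal R$. The two choices agree on any overlap, by uniqueness. We obtain a step with head $H\sigma$ whose workspace contains $W(\delta)$ and the allowances of $\mathcal R$. So $C'$ is good.

Finally, we show by induction on height that every proof of a ground atom $h$ from $T'$ is within the workspace of a step with head $h$. By the induction hypothesis, each immediate subproof is within an allowance of its root. The clause used at the root is good, so these allowances all lie in the workspace of one step with head $h$. That workspace also contains the terms occurring in $h$. For old $h$, this is the statement of the proposition. □
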